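# Optimal model checks for local volatility under microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with volatility $\sigma(X_t)$ is observed $n$ times on a fixed interval, with additive noise. We determine the minimax rate of separation in $L^2$ for testing a linear parametric model for $\sigma^2$, containing a constant, against alternatives of any Hölder smoothness $s>0$. The rate is $n^{-s/(4s+1)}$ for $s\ge 3/4$, it is $(\sqrt n\log n)^{-s/2}$ for $1/2\le s<3/4$, and it is $n^{-3s/(8s+8)}$ for $s<1/2$. The rule that noise replaces $n$ by $\sqrt n$ is therefore correct only in the first regime. In the third, the optimal test detects misspecification on spatial scales far below the precision with which the price can be recovered. It rests on a time reversal identity for the kurtosis of pre-averaged returns. The matching lower bound follows from an entropy estimate for a rapidly oscillating diffusion observed in noise.

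**Keywords:** goodness-of-fit test; homogenization; local volatility; microstructure noise; minimax separation rate

## 1. Introduction

Local volatility models describe the variance of a price as a function of the price itself. For exactly observed prices, Dette and von Lieres und Wilkau [7] and Dette and Podolskij [6] constructed tests of a proposed parametric form. Vetter and Dette [23] showed that microstructure noise invalidates the latter test, and they repaired it by pre-averaging (Podolskij and Vetter [21], Jacod *et al.* [16]). Their statistic estimates the time integral of the difference between the true and the fitted variance at the rate $n^{-1/4}$, which is optimal for Gaussian noise (Gloter and Jacod [8]). This leaves open how wrong a model can be and still pass the best possible test.

An example shows that the question is a different one. Suppose that constant volatility is tested, whereas in fact
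$$dX_t=\sigma(X_t)\,dW_t,\qquad \sigma^2(x)=\frac1{1+a\cos kx},\tag{1.1}$$
with $a\le 1/2$ and $k\ge1$. By Itô's formula,
$$\int_0^t\{\sigma^2(X_u)-1\}\,du=\frac{2a}{k^2}(\cos kX_t-\cos kX_0)+\frac{2a}k\int_0^t\sin(kX_u)\,dX_u=O_p(a/k).$$
The model error has size $a$, but the signal in the integrated process is only $a/k$. With $a=k^{-s}$ the volatility lies in a Hölder ball of smoothness $s$, and the signal drops below $n^{-1/4}$ once $a\ll n^{-s/(4s+4)}$. To do better one would localize in the price. However, the price is latent and can be recovered only up to an error of order $n^{-1/4}$.

We prove that the smallest detectable $L^2$ distance from the model is of the order $\rho_n(s)$ given in Table 1. Upper and lower bounds agree up to constants, including the logarithm. For every $s$ the rate is polynomially smaller than $n^{-s/(4s+4)}$.

**Table 1.** The minimax separation rate

| Smoothness | $\rho_n(s)$ | Wavelength of the hardest alternatives | Detected by |
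|---|---|---|---|
| $s\ge 3/4$ | $n^{-s/(4s+1)}$ | $n^{-1/(4s+1)}$ | residuals localized in price |
| $1/2\le s<3/4$ | $(\sqrt n\log n)^{-s/2}$ | $n^{-1/4}(\log n)^{-1/2}$ | the same, with bandwidth $n^{-1/4}$ |
| $0<s<1/2$ | $n^{-3s/(8s+8)}$ | $n^{-3/(8s+8)}$ | excess kurtosis |

The first line is the classical rate of nonparametric testing (Ingster and Suslina [15]) for $\sqrt n$ observations. In the second line the error in the covariate dominates, and the logarithm has the same origin as in Gaussian deconvolution (see Butucea [5]). One might expect this resolution limit to persist for all smaller $s$, but it does not. Oscillations which cannot be located still make the quadratic variation fluctuate. We show that, below the resolution limit, alternatives of the form (1.1) become detectable when $a/k$ reaches $n^{-3/8}$.

The closest earlier work is Bull [4], who obtained near-optimal detection rates in supremum norm when the discrepancy is a semimartingale. Under noise his rates are the square roots of the noise-free ones. The minimax results of Munk and Schmidt-Hieber [20], Reiß [22] and Hoffmann *et al.* [13] treat the volatility as a function of time, so that the design is known. Brutsche and Riepl [3] give a sharp test of constancy against deterministic volatility without noise, and they name state-dependent volatility and general parametric hypotheses as open directions. Convergence rates for homogenized filters are known (Imkeller *et al.* [14]), but here we need a second-order bound on the relative entropy of an observation record of growing length.

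Sections 2 and 3 state the problem and the assumptions. The test is constructed in Section 4, and Section 5 contains the lower bounds. The proofs are collected in the Appendix.

## 2. Testing a parametric hypothesis against Hölder alternatives

We observe $Z_i=X_{i/n}+U_i$, $i=0,\dots,n$, where the $U_i$ are noise variables and
$$X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma(X_u)\,dW_u .$$
Write $v=\sigma^2$ and $m=1/v$. Given functions $v_1,\dots,v_d$ and a compact set $\Theta\subset\mathbb R^d$, the null hypothesis is
$$H_0:\quad v=v_\theta:=\sum_{i=1}^d\theta_iv_i\quad\text{for some }\theta\in\Theta .$$
Fix a compact interval $I$ of prices, and denote the norms of $L^2(I)$ and $L^2(\mathbb R)$ by $\|\cdot\|_I$ and $\|\cdot\|$. With $r=\lceil s\rceil-1$, let $C^s(K)$ consist of the functions satisfying $|v^{(r)}(x)-v^{(r)}(y)|\le K|x-y|^{s-r}$. The alternative is
$$H_1(s,\rho):\quad v\in C^s(K),\qquad \inf_{\theta\in\Theta}\|v-v_\theta\|_I\ge\rho .$$

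Nothing can be learned about prices which the path does not visit. As in Hoffmann [12], we therefore require power only on an event defined by the local time $L$ of $X$ at time 1. It is normalized by $\int_0^1f(X_t)\,dt=\int fmL\,dx$. Fix a compact interval $J$ which contains $I$ in its interior, and for $\nu>0$ set
$$\Omega_\nu=\Big\{\inf_{x\in J}L(x)\ge\nu\Big\}.$$
Almost every path which covers a neighbourhood of $J$ belongs to some $\Omega_\nu$. The minimax risk is
$$R_n(s,\rho)=\inf_{\phi}\Big\{\sup_{H_0}P(\phi=1)+\sup_{H_1(s,\rho)}P(\{\phi=0\}\cap\Omega_\nu)\Big\}.$$
The infimum runs over all tests based on $Z_0,\dots,Z_n$. The suprema include the drift, the initial law and the noise law.

## 3. Assumptions and definitions

Fix $K>1$. Throughout, $v$ is continuous with $K^{-1}\le v\le K$, the drift is progressively measurable with $|b|\le K$, and $X_0$ has a density bounded by $K$. The $U_i$ are i.i.d. and independent of $(X,W,b)$, with
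$$E[U_i]=0,\qquad E[U_i^2]=\omega^2,\qquad E[\exp(U_i^2/K^2)]\le2 .$$
Their law is unknown. The functions $v_i$ and all their derivatives are bounded, and $K^{-1}\le v_\theta\le K$ for $\theta\in\Theta$.

We use blocks of $p=\lceil\sqrt n\rceil$ observations and put
$$\delta=\sqrt{p/n}\sim n^{-1/4},\qquad t_j=j\delta^2,\qquad g_l=\sqrt2\sin(\pi l/p).$$
Sums over blocks run over $j=1,\dots,\lfloor n/p\rfloor-1$. Define
$$\hat X_j=\frac1p\sum_{l=1}^pZ_{jp-l},\qquad \bar Z_j=\frac1\delta\sum_{l=1}^pg_l(Z_{jp+l}-Z_{jp+l-1}),\qquad \hat\omega^2=\frac1{2n}\sum_{i=1}^n(Z_i-Z_{i-1})^2 .$$
The price estimate $\hat X_j$ is computed from the block preceding that of the pre-averaged return $\bar Z_j$. The noise in $\bar Z_j$ has variance $\gamma_n\omega^2$, where $\gamma_n=\delta^{-2}\sum_{l=0}^{p-1}(g_{l+1}-g_l)^2\to\pi^2$.

Finally, let $g(t)=g_l$ for $t\in(t_j+(l-1)/n,\,t_j+l/n]$, and for a function $f$ set
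$$\bar f_j=\delta^{-2}\int_{t_j}^{t_{j+1}}g^2(t)f(X_t)\,dt .$$
This is a weighted average, because $\sum_{l=1}^pg_l^2=p$.

## 4. A rate-optimal goodness-of-fit test

The test combines two statistics. The first is a kernel statistic of the kind used in regression by Härdle and Mammen [11]. Let $G_h$ be the $N(0,h^2)$ density and $\Phi_j(x)=G_h(\hat X_j-x)$. Put
$$\varepsilon_j(\theta)=\bar Z_j^2-\gamma_n\hat\omega^2-v_\theta(\hat X_j),\qquad T_n(\theta)=\delta^4\sum_{i\ne j}\varepsilon_i(\theta)\varepsilon_j(\theta)\int_I\Phi_i\Phi_j\,dx .$$
The second measures excess kurtosis. Let $\chi$ be smooth with $1_I\le\chi\le1_J$, let $H_4(z,c)=z^4-6cz^2+3c^2$, and put
$$Q_n(\theta)=\delta^2\sum_j\chi^2(\hat X_j)\,H_4\big(\bar Z_j,\ v_\theta(\hat X_j)+\gamma_n\hat\omega^2\big).$$
With $h=\max\{\delta,\delta^{4/(4s+1)}\}$, the test $\phi_n$ rejects if
$$\inf_\theta T_n(\theta)>c_\alpha\delta^2h^{-1/2}\qquad\text{or}\qquad\inf_\theta Q_n(\theta)>c_\alpha\delta .$$

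**Theorem 1.** *Let $\alpha\in(0,1)$. There is a constant $c_\alpha$, not depending on $s$, with the following property. For all $s,\nu,\beta>0$ there is a constant $C^*$ such that, for all large $n$,*
$$\sup_{H_0}P(\phi_n=1)\le\alpha,\qquad\sup_{H_1(s,C^*\rho_n(s))}P(\{\phi_n=0\}\cap\Omega_\nu)\le\beta .$$

For $s\le3/4$ the test does not depend on $s$, so a single procedure covers this whole range. The theorem concerns rates, and we do not derive an explicit value for $c_\alpha$.

The third regime is explained by the next result, which needs no smoothness of $v$. Here and below, $O_p$ statements are uniform over the models of Section 3 and hold for the supremum over $\theta\in\Theta$.

**Theorem 2.** *With $f=v-v_\theta$,*
$$Q_n(\theta)=3\delta^2\sum_j\chi^2(X_{t_{j-1}})\,\bar f_j^{\,2}+O_p(\delta).\tag{4.1}$$
*Moreover, there is a constant $c>0$ such that, on $\Omega_\nu$,*
$$Q_n(\theta)\ge c\nu\sup_{u\in H^1(\mathbb R),\,u\neq0}\frac{(\int\chi fum\,dx)^2}{\|u\|^2+\delta^2\|u'\|^2}-O_p(\delta).\tag{4.2}$$

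The volatility is driven by the same Brownian motion as the price, and it may oscillate many times within one block. One would therefore expect leverage terms of indefinite sign in (4.1). They are negligible because $X$ is a martingale in both directions of time, an idea which goes back to Lyons and Zheng [19].

By (4.2), a discrepancy of amplitude $a$ and wavelength $\lambda\le\delta$ produces a signal of order $(a\lambda/\delta)^2$. This exceeds the fluctuation $\delta$ when $a\lambda\gg\delta^{3/2}\sim n^{-3/8}$.

## 5. Lower bounds

In this section we assume that the model contains a constant $v_0\in(K^{-1},K)$. We take $b=0$ and fix an admissible initial law and an admissible noise law $N(0,\omega^2)$ with $\omega>0$. The law of the data is denoted by $P_v^n$.

**Theorem 3.** *For all $s,\epsilon>0$ there is a constant $c_*>0$ such that, for all large $n$, some prior $\pi_n$ on $H_1(s,c_*\rho_n(s))$ satisfies*
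$$\Big\|\int P_v^n\,\pi_n(dv)-P_{v_0}^n\Big\|_{TV}\le\epsilon .$$

Let $p_\nu$ be the probability that a Brownian motion started at $X_0$ has local time at least $\nu$ throughout $J$ at time $1/K$. It is positive for small $\nu$. By time change, $P(\Omega_\nu)\ge p_\nu$ for every $v$. Theorems 1 and 3 thus give
$$\lim_{C\to\infty}\limsup_{n\to\infty}R_n(s,C\rho_n(s))=0,\qquad\lim_{c\to0}\liminf_{n\to\infty}R_n(s,c\rho_n(s))\ge p_\nu .$$
Hence $\rho_n(s)$ is the minimax separation rate for every $s>0$.

For $s<3/4$ the least favourable alternatives are periodic. Put
$$v_{a,k,\vartheta}(x)=\frac{v_0}{1+a\cos(kx+\vartheta)} .$$
The harmonic mean of this function, which is its homogenized variance, equals $v_0$.

**Theorem 4.** *There are constants $C_1,C_2$ such that the following holds whenever $a=a_n\downarrow0$ and $k=k_n\ge C_1n^{1/4}\sqrt{\log n}$.*

*(a) For all large $n$,*
$$\Big\|\frac1{2\pi}\int_0^{2\pi}P^n_{v_{a,k,\vartheta}}\,d\vartheta-P^n_{v_0}\Big\|_{TV}\le a+C_2\big\{n^{3/4}(a/k)^2+n^{-1/8}\big\}.$$

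*(b) If $n^{3/8}a/k\to\infty$, then $P(\{\phi_n=0\}\cap\Omega_\nu)\to0$ under $v_{a,k,\vartheta}$, uniformly in $\vartheta$.*

Part (a) is the most delicate result of the paper. A common device for lower bounds is to reveal $X$ at the end of each block. Here this would disclose the phase $kX+\vartheta$ and make the oscillation visible. We instead bound the relative entropy by the distance between the true filter and the Kalman filter. The Bargmann transform then reduces this distance to an energy estimate for a parabolic equation on the circle.

## Appendix: Proofs

Constants $C,c>0$ may change from line to line. They depend only on $K,s,I,J,\chi$ and the parametric model, and in A.5 and A.6 also on $\omega$. The norm of $L^q(P)$ is $\|\cdot\|_q$, and $n$ is always large.

In A.1–A.4 we assume $b=0$. This is no restriction: by Girsanov's theorem, the law of $(X,U)$ has a density with uniformly bounded second moment with respect to the driftless law.

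### A.1. Occupation estimates

The process $X$ is now a Markov process which is symmetric with respect to $m(x)\,dx$, with Dirichlet form $\frac12\|u'\|^2$. The $\sigma$-finite measure $P_m=\int P_x\,m(x)\,dx$ is stationary and reversible, and $P\le K^2P_m$. Under $P_m$ and given $X_t=y$, the path read backwards from time $t$ is a copy of the diffusion started at $y$, independent of the future.

Let $\mathcal F_j=\sigma(X_t,\,t\le t_j;\ U_i,\,i<jp)$. A *block functional* is a function $\xi=\xi_1$ of $(X_t)_{t\le t_2}$ and $U_0,\dots,U_{2p-1}$. Its shift by $j-1$ blocks is denoted by $\xi_j$. This agrees with the notation $\hat X_j,\bar Z_j,\bar f_j$.

**Lemma 1.** *Let $\xi$ be a block functional and $\varphi(y)=E_y[\xi]$. Then*
$$\Big\|\delta^2\sum_j\xi_j-\int\varphi mL\,dy\Big\|_2\le C\delta\,E_m[\xi^2]^{1/2}.\tag{A.1}$$
*If $h\ge\delta$ and $B^2=E_m[\xi^2(1+|X_0-x|/h)^4]$, then*
$$|E_m[\xi]|\le Ch^{1/2}B,\qquad\Big\|\delta^2\sum_j\xi_j-L(x)E_m[\xi]\Big\|_2\le ChB.\tag{A.2}$$

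*Proof.* The variables $\xi_j-\varphi(X_{t_{j-1}})$ are martingale differences along even $j$ and along odd $j$. So we may replace $\xi_j$ by $\varphi(X_{t_{j-1}})$ in (A.1).

For the resulting Riemann sum we use the spectral argument of Altmeyer and Chorowski [1]. Let $\eta_j=\int_{t_j}^{t_{j+1}}\{\varphi(X_{t_j})-\varphi(X_t)\}dt$, and let $\mu$ be the spectral measure of $\varphi$, so that $E_m[\varphi(X_0)\varphi(X_t)]=\int e^{-\lambda t}\mu(d\lambda)$. With $z=\lambda\delta^2$ and $j\ge1$,
$$E_m[\eta_0\eta_j]=\delta^4\int\Big(e^{-z}-\frac{1-e^{-z}}z\Big)\Big(1-\frac{1-e^{-z}}z\Big)e^{-(j-1)z}\,\mu(d\lambda).$$
Both brackets are bounded in modulus by $z\wedge1$. Hence $\sum_{j\ge0}|E_m[\eta_0\eta_j]|\le C\delta^4\|\varphi\|^2$. There are at most $\delta^{-2}$ blocks, and the omitted final interval has length at most $2\delta^2$. This gives (A.1).

Tanaka's formula yields
$$\|L(x)\|_2\le C,\qquad\|L(x)-L(y)\|_2\le C|x-y|^{1/2}.\tag{A.3}$$
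By the Cauchy–Schwarz inequality, $\int|\varphi|\le Ch^{1/2}B$ and $\int|\varphi(y)||y-x|^{1/2}dy\le ChB$. Now (A.2) follows from (A.1) and (A.3). ∎

Let $\delta\le h\le1$, and define
$$w(z)=h^{-1}e^{-|z|/h},\qquad [f]^2=\int_I(f^2*w)(x)\,dx .$$
Under $P_m$ and given $X_t=y$, where $t\le t_2$, the variables $\delta^{-1}\sup_{u\le t_2}|X_u-y|$ and $\delta^{-1}(\hat X_1-y)$ are uniformly sub-Gaussian. Also $G_h(z)\le Ch^{-1}e^{-2|z|/h}$. Therefore, for $q=1,2$ and any $\varrho\ge0$ with bounded conditional moments,
$$E_m\big[\varrho\,\Phi_1(x)^q(1+|X_0-x|/h)^4\,\big|\,X_t=y\big]\le Ch^{1-q}w(x-y).\tag{A.4}$$

This has two consequences. First, let $\varrho\ge0$ be a block functional whose moments under $P_y$ are bounded in $y$. Then (A.2)–(A.4), with $t=0$, give
$$E[\varrho_j\Phi_j(x)]\le C,\qquad\Big\|\delta^2\sum_j\varrho_j\Phi_j(x)\Big\|_2\le C.\tag{A.5}$$
Second, define $\mathcal Kf(x)=E_m[\bar f_1\Phi_1(x)]$. This operator has the kernel
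$$\mathcal K(x,y)=m(y)\,\delta^{-2}\int_{t_1}^{t_2}g^2(t)\,E_m[\Phi_1(x)\mid X_t=y]\,dt .$$
We have $0\le\mathcal K(x,y)\le Cw(x-y)$, and $\mathcal K(x,y)\ge c/h$ for $|x-y|\le h$. Hence $\|\mathcal Kf\|_I\le C[f]$ and $\mathcal K1\ge c$. Jensen's inequality, (A.4) and (A.2) give
$$E\big[\bar f_j^{\,2}\|\Phi_j\|_I^2\big]\le Ch^{-1}[f]^2,\qquad E\Big\|\delta^2\sum_j\bar f_j\Phi_j-L\,\mathcal Kf\Big\|_I^2\le Ch[f]^2.\tag{A.6}$$

### A.2. The kernel statistic

**Lemma 2.** *Let $f=v-v_\theta$ and $\tau=\delta h^{-1/4}$. Uniformly in $h\in[\delta,1]$,*
$$T_n(\theta)=\|L\,\mathcal Kf+R\|_I^2+O_p(\tau[f]+\tau^2),\qquad\text{where }\ \|R\|_I=O_p(h^{1/2}[f]+\delta).$$

*Proof.* The function $f$ lies in the span of $v,v_1,\dots,v_d$, on which $[\cdot]$ is a Hilbert norm. Expanding $f$ in an orthonormal basis makes each of the following bounds uniform in $\theta$.

Write $\varepsilon_j=\zeta_j+\bar f_j+r_j$, where $\zeta_j=\bar Z_j^2-\gamma_n\omega^2-\bar v_j$. The variable $\zeta_j$ is $\mathcal F_{j+1}$-measurable. Given $\mathcal F_j$, it is centred and has bounded moments. Since $v_\theta$ is Lipschitz and $\hat\omega^2-\omega^2=O_p(n^{-1/2})$,
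$$\max_j|r_j|/\varrho_j=O_p(\delta),\qquad\text{where }\ \varrho_j=1+\delta^{-1}\sup_{t_j\le t\le t_{j+1}}|X_t-\hat X_j| .$$
By (A.5) and (A.6), $S=\delta^2\sum_j(\bar f_j+r_j)\Phi_j$ equals $L\,\mathcal Kf+R$, with $R$ as claimed.

Let $M_j=\delta^2\sum_{i\le j}\zeta_i\Phi_i$, with terminal value $M$. With inner products in $L^2(I)$, we have $T_n=\|S\|_I^2+2\langle S,M\rangle+D-D'$, where
$$D=2\delta^2\sum_j\zeta_j\langle M_{j-1},\Phi_j\rangle,\qquad D'=\delta^4\sum_j(\varepsilon_j^2-\zeta_j^2)\|\Phi_j\|_I^2 .$$

Since $\Phi_j\le C/h$, the bounds (A.5) and (A.6) and the Cauchy–Schwarz inequality give $D'=O_p(\delta^2h^{-1}([f]+\delta))$, which is small enough. By Burkholder's inequality and (A.5),
$$\big\|\max_jM_j(x)^2\big\|_2\le C\delta^2h^{-1}\Big\|\delta^2\sum_j\zeta_j^2\Phi_j(x)\Big\|_2\le C\delta^2h^{-1}.$$
Using $\langle F,\Phi_j\rangle^2\le\int_IF^2\Phi_j$, we obtain
$$E[D^2]\le C\delta^2\int_IE\Big[\max_jM_j(x)^2\cdot\delta^2\sum_j\Phi_j(x)\Big]dx\le C\delta^4h^{-1}=C\tau^4 .$$

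The cross term needs care, because $L$ is not predictable. By orthogonality and (A.5), $E\|M\|_I^2\le C\delta^2/h$, and $E\langle F,M\rangle^2\le C\delta^2\|F\|_I^2$ for deterministic $F$. In particular $\langle R,M\rangle=O_p(\delta[f]+\tau^2)$.

Divide $I$ into $\lceil h^{-1/2}\rceil$ equal intervals $I_l$ with centres $x_l$, and let $\tilde L=\sum_lL(x_l)1_{I_l}$. By (A.3),
$$E|\langle(L-\tilde L)\mathcal Kf,M\rangle|\le Ch^{1/4}[f]\,\delta h^{-1/2},\qquad E|\langle\tilde L\,\mathcal Kf,M\rangle|\le C\delta\sum_l\|\mathcal Kf\|_{I_l}\le C\delta h^{-1/4}[f].$$
Both bounds equal $C\tau[f]$. ∎

**Lemma 3.** *Let $v\in C^s(K)$, $f=v-v_\theta$ and $F=\|f\|_I$.*

*(a) There is $C_0$ such that $F\ge C_0h^s$ implies $[f]\le CF$ and $\|\mathcal Kf\|_I\ge cF$.*

*(b) Let $1/2\le s<3/4$, $h=\delta$ and $0<\epsilon\le1/6$. There is $C_0=C_0(\epsilon)$ such that, for large $n$, the condition $F\ge C_0(\delta/\sqrt{\log n})^s$ implies $[f]\le CF$ and $\|\mathcal Kf\|_I\ge\delta^\epsilon F$.*

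*Proof.* (a) Let $\mathcal E^2=\int_I\int\{f(y)-f(x)\}^2w(x-y)\,dy\,dx$. For $h\le H\le|I|$, divide $I$ into intervals $I'$ with lengths in $[H,2H]$. Let $P$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the centre of $I'$. The remainder $f-P$ contributes at most $CH^{2s+1}$ to the integral over $x\in I'$. By equivalence of norms on polynomials, for $x\in I'$,
$$|P(y)-P(x)|\le CH^{-1/2}\|P\|_{I'}\frac{|y-x|}H\Big(1+\frac{|y-x|}H\Big)^s .$$
Summing over $I'$ gives $\mathcal E\le C(Fh/H+H^s)$. Moreover $[f]\le C(F+\mathcal E)$ and $\|\mathcal Kf-f\,\mathcal K1\|_I\le C\mathcal E$. It remains to choose first the ratio $H/h$ and then $C_0$ large.

(b) Put $H=\delta^{2/3}$. Hölder continuity implies $\sup_If^2\le CF^{4s/(2s+1)}$. Since $2s/(2s+1)<2/3$, it follows that
$$H\sup_If^2+\delta^{2s+1}=o(F^2).$$
Consequently $\int f^2(y)e^{-\operatorname{dist}(y,I)/(2\delta)}dy\le CF^2$, and in particular $[f]\le CF$.

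Let $\varpi$ be smooth and supported in $[0,1]$, with $\|\varpi\|=1$. Set $\varpi_z=H^{-1/2}\varpi((\cdot-z)/H)$ and $f_z=\varpi_zf$, where $z$ ranges over the points with $[z,z+H]\subset I$. Then $\int\varpi_z^2\,dz\le1_I$, with equality at distance more than $H$ from $\partial I$. Also $\int\{\varpi_z(x)-\varpi_z(y)\}^2dz\le C(x-y)^2/H^2$, and this integral vanishes unless $x$ or $y$ lies in $I$. Therefore
$$\frac{F^2}2\le\int\|f_z\|^2dz\le F^2,\qquad\int\|\varpi_z\mathcal Kf-\mathcal Kf_z\|^2dz\le C(\delta/H)^2F^2,\tag{A.7}$$
and for $0\le t\le\delta$,
$$\int\|f_z(\cdot+t)-f_z\|^2dz\le Ct^{2s}+C(\delta/H)^2F^2.\tag{A.8}$$

Next we freeze the volatility at $z$. Given $X_t=y\in[z,z+H]$, let $dX'=\sigma(X')dW'$ be the reversed path. Then $\hat X_1-y$ is the sum of the average of $p$ noise variables and the integral of a deterministic $[0,1]$-valued function against $dX'$. Replacing $\sigma(X')$ by $\sigma(z)$ changes the conditional mean of $\Phi_1(x)$ by at most $C\delta^{-1}H^s$. Replacing the noise variables one at a time by Gaussian ones changes it by at most $Cp^{-2}\sup|G_\delta'''|\le C$. Hence
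$$|\mathcal K(x,y)-G^z(x-y)|\le C\min\{\delta^{-1}H^s,\,w(x-y)\},\qquad y\in[z,z+H],$$
where $G^z$ is $m(z)$ times a mixture of centred normal densities with variances in $[\delta^2,C\delta^2]$. Bounding the minimum by the geometric mean and using Young's inequality, we get
$$\|\mathcal Kf_z-G^z*f_z\|\le CH^{s/2}\|f_z\|\le C\delta^{1/6}\|f_z\|.\tag{A.9}$$

Let $u_0=c_1\sqrt{\log n}/\delta$. For small $c_1=c_1(\epsilon)$, the Fourier transform of $G^z$ is at least $c\delta^{\epsilon/2}$ on $[-u_0,u_0]$. The part of $\|f_z\|^2$ carried by the other frequencies is at most $Cu_0\int_0^{1/u_0}\|f_z(\cdot+t)-f_z\|^2dt$. By (A.8), its integral over $z$ is at most $F^2/4$ if $C_0$ is large. Thus $\int\|G^z*f_z\|^2dz\ge c\delta^\epsilon F^2$. With (A.7) and (A.9),
$$\|\mathcal Kf\|_I\ge\Big(\int\|\varpi_z\mathcal Kf\|^2dz\Big)^{1/2}\ge(c\delta^{\epsilon/2}-C\delta^{1/6})F\ge\delta^\epsilon F.\qquad∎$$

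### A.3. Proof of Theorem 2

Replacing $\hat X_j$ by $X_{t_j}$ and $\hat\omega^2$ by $\omega^2$ changes $Q_n$ by $O_p(\delta)$. Put $c_j=v_\theta(X_{t_j})$. On block $j$ let $Y_t=\delta^{-1}\int_{t_j}^tg\,dX$ and $V_t=\langle Y\rangle_t$, with terminal values $Y$ and $V=\bar v_j$.

We may discard any martingale difference with bounded variance which is multiplied by $\chi^2(X_{t_j})$ and a power of $c_j$. Indeed, $\delta^2$ times the sum of such terms is a polynomial in $\theta$ with coefficients $O_p(\delta)$.

Given $\mathcal F_j$, the mean of $H_4(\bar Z_j,c_j+\gamma_n\omega^2)-H_4(Y,c_j)$ is the fourth cumulant of the noise in $\bar Z_j$, which is $O(1/p)$. So it remains to treat
$$H_4(Y,c_j)=H_4(Y,V)+6(V-c_j)(Y^2-V)+3(V-c_j)^2 .$$
Here $H_4(Y,V)$ and $Y^2-V$ are martingale differences. Furthermore
$$V(Y^2-V)=\int V_t\,d(Y_t^2-V_t)+B_j,\qquad B_j=\delta^{-2}\int_{t_j}^{t_{j+1}}(Y_t^2-V_t)\,g^2(t)v(X_t)\,dt ,$$
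and the stochastic integral is again a martingale difference.

Since $g$ is a step function, $Y_t$ is a linear combination of increments of $X$. It is therefore also an Itô integral with respect to the path reversed at time $t$, with the same quadratic variation $V_t$. Hence $E_m[Y_t^2-V_t\mid X_u,\,u\ge t]=0$, and so
$$E_m[B_j\mid X_u,\ u\ge t_{j+1}]=0 .$$
The variables $\chi^2(X_{t_{j+1}})B_j$ are thus orthogonal in $L^2(P_m)$. Their norms are bounded, because $\chi$ has compact support. It follows that $\delta^2\sum_j\chi^2(X_{t_{j+1}})B_j=O_p(\delta)$.

Moving the argument of $\chi$ by one block costs $O_p(\delta)$, and so does replacing $V-c_j$ by $\bar f_j$. This proves (4.1).

Now apply (A.1) to $\xi=\chi^2(X_0)\bar f_1^{\,2}$, separately for each coefficient of this polynomial in $\theta$. The function $E_y[\xi]$ is nonnegative and vanishes outside $J$. Hence $Q_n(\theta)\ge3\nu E_m[\xi]-O_p(\delta)$ on $\Omega_\nu$.

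Let $F=\chi f$, with spectral measure $\mu$. We have $E_m[(\chi(X_t)-\chi(X_0))^2]\le t\|\chi'\|^2$, and $g^2\ge c$ on the middle third of a block. Therefore
$$E_m[\xi]+C\delta^2\ge\frac12E_m[\bar F_1^2]=\frac1{2\delta^4}\int\!\!\iint_{[t_1,t_2]^2}g^2(t)g^2(t')e^{-\lambda|t-t'|}dt\,dt'\,\mu(d\lambda)\ge c\int\frac{\mu(d\lambda)}{1+\lambda\delta^2}.$$
The Cauchy–Schwarz inequality in the spectral representation gives
$$\Big(\int Fum\,dx\Big)^2\le\int\frac{\mu(d\lambda)}{1+\lambda\delta^2}\,\Big(\int u^2m\,dx+\frac{\delta^2}2\|u'\|^2\Big),$$
and (4.2) follows. ∎

### A.4. Proofs of Theorem 1 and Theorem 4(b)

Under $H_0$ we have $f=0$ at the true parameter. Then $T_n=O_p(\tau^2)$ by Lemma 2 and $Q_n=O_p(\delta)$ by (4.1). Since $\tau^2=\delta^2h^{-1/2}$, the level is at most $\alpha$ for large $c_\alpha$.

Under the alternative, $F=\|v-v_\theta\|_I\ge C^*\rho_n(s)$ for all $\theta$. We argue on $\Omega_\nu$.

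If $s\ge3/4$, then $\tau=h^s\sim\rho_n(s)$. Lemmas 2 and 3(a) give
$$T_n(\theta)\ge\{c\nu F-O_p(h^{1/2}F+\delta)\}_+^2-O_p(\tau F+\tau^2).$$
For large $C^*$ this exceeds $2c_\alpha\tau^2$ for all $\theta$, outside an event of probability at most $\beta$.

If $1/2\le s<3/4$, then $\tau=\delta^{3/4}$. Choose $\epsilon$ with $0<2\epsilon<3/4-s$. By Lemma 3(b), the same inequality holds with $\delta^\epsilon$ in place of $c$. The claim follows, because $\delta^{2\epsilon}F/\tau\to\infty$.

If $s<1/2$, let $\lambda=\delta^{3/(2s+2)}\le\delta$, so that $\lambda^s\sim\rho_n(s)$. Take $u=(\chi f)*G_\lambda$. Then
$$\|u-\chi f\|\le C\lambda^s,\qquad\|u\|\le\|\chi f\|,\qquad\|u'\|\le\|\chi f\|/\lambda .$$
For large $C^*$ we get $\int\chi fum\ge c\|\chi f\|^2$. Now (4.2) yields
$$Q_n(\theta)\ge c\nu F^2\lambda^2/\delta^2-O_p(\delta)\ge c\nu(C^*)^2\delta-O_p(\delta).$$
This completes the proof of Theorem 1.

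For Theorem 4(b), take $u=\chi\cos(kx+\vartheta)$. Since $fm=1-v_\theta/v_0-a\cos(kx+\vartheta)v_\theta/v_0$, integration by parts gives $|\int\chi fum|\ge ca-C/k$. The assumptions imply $ak\to\infty$. Hence (4.2) gives $Q_n(\theta)\ge c\nu a^2/(k\delta)^2-O_p(\delta)$, and $a^2/(k^2\delta^3)\to\infty$. ∎

### A.5. Proof of Theorem 3

After dividing the data by $\sqrt{v_0}$ we may assume $v_0=1$, here and in A.6. Relative entropy is denoted by $\mathrm{KL}$.

**Lemma 4.** *Let $Z=D+U$, where $U\sim N(0,\omega^2)$ is independent of $D$ and the $\sigma$-field $\mathcal A$ jointly. For $\mathcal A$-measurable $\mu$ and constant $\varsigma>0$,*
$$E\,\mathrm{KL}\big(\mathcal L(Z\mid\mathcal A),N(\mu,\varsigma^2)\big)\le\frac{\varsigma^2}2\,\Big\|E\Big[\frac{Z-\mu}{\varsigma^2}-\frac U{\omega^2}\,\Big|\,\mathcal A,Z\Big]\Big\|_2^2 .$$

*Proof.* The logarithmic derivative of the conditional density of $Z$ is $-E[U\mid\mathcal A,Z]/\omega^2$. The claim is therefore the Gaussian logarithmic Sobolev inequality of Gross [9]. ∎

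*The priors.* Let $c_0>0$ be small. For $s<3/4$ use $v_{a,k,\vartheta}$ with uniform $\vartheta$, where
$$k=\max\{C_1n^{1/4}\sqrt{\log n},\ n^{3/(8s+8)}\},\qquad a=c_0k^{-s}.$$
By Theorem 4(a), which is proved in A.6, the total variation distance is at most $C_2c_0^2+o(1)$.

For $s\ge3/4$ let $h=\delta^{4/(4s+1)}\ge\delta$ and $a=c_0h^s$. Choose $\lfloor|I|/h\rfloor$ disjoint intervals of length $h$ in $I$, with centres $x_l$. Let $\varphi\ne0$ be smooth and supported in $(-1/2,1/2)$, with integral zero. As in [15], take independent uniform signs $e=(e_l)$ and set
$$\varphi_l=a\varphi((\cdot-x_l)/h),\qquad q_e=\sum_le_l\varphi_l,\qquad\sigma=1+q_e .$$

In both cases $a\asymp c_0\rho_n(s)$, and $v\in C^s(K)$ for small $c_0$. Moreover $v-1=q+O(a^2)$, where $q=-a\cos(kx+\vartheta)$ or $q=2q_e$, and $\|q\|_I\ge ca$. The span of the $v_i$ in $L^2(I)$ contains the constants, and its unit vectors are uniformly bounded and Lipschitz. Their inner products with $q$ are therefore $o(a)$. Hence $\inf_\theta\|v-v_\theta\|_I\ge ca$.

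By Pinsker's inequality, it remains to prove $\mathrm{KL}\le Cc_0^4$ for the second prior. We shall use repeatedly that $a\le h^{1/2}$ and $\delta\le h$.

*Step 1: A more informative experiment.* We convert the change of volatility into a change of drift, in the spirit of the asymptotic couplings of Hairer *et al.* [10]. Put
$$D_t=\int_0^te^{-(t-u)/\delta^2}q_e(X_u)\,dW_u,\qquad Y=X-D,\qquad U_i'=U_i+D_{i/n}.$$
Then $dY=dW+\delta^{-2}D\,dt$ and $Z_i=Y_{i/n}+U_i'$. We reveal $\mathcal O=\sigma(Y,U')$ and compare with the law under which $Y$ is a Brownian motion and $U'$ is independent pure noise. Under that law $Z$ has its null distribution.

In its own filtration, $Y$ has drift $\delta^{-2}E[D_t\mid Y_u,\,u\le t]$. Apply Girsanov's theorem to $Y$, and the chain rule and Lemma 4 to $U'$ given $Y$. With Jensen's inequality this gives
$$\mathrm{KL}\le C\delta^{-4}E\int E[D_t\mid\mathcal O]^2\,\mu(dt),\tag{A.10}$$
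where $\mu$ is Lebesgue measure on $[0,1]$ plus a mass $1/n$ at each point $i/n$.

*Step 2: Linearization.* For any sign vector $e'$, let $D(e')$ be the functional of $Y$ which solves
$$dD(e')=q_{e'}(Y+D(e'))\,dY-\delta^{-2}\{1+q_{e'}(Y+D(e'))\}D(e')\,dt,\qquad D_0(e')=0 .$$
The coefficients are locally Lipschitz with linear growth, and $D(e)=D$. Put $D_t^l=\int_0^te^{-(t-u)/\delta^2}\varphi_l(Y_u)\,dY_u$. We have $|q_{e'}|\le Ca$ and $|q_{e'}'|\le Ca/\delta$. Variation of constants and Burkholder's inequality give, uniformly in $t$,
$$\|D_t(e')\|_8+\|D_t^l\|_8\le Ca\delta,\qquad\Big\|D_t(e')-\sum_le_l'D_t^l\Big\|_4\le Ca^2\delta.\tag{A.11}$$

*Step 3: Localization.* Let $\mathcal N(F)=\|\int F^2d\mu\|_2^{1/2}$, and let $\mathcal N_0$ be the same norm with $dt$ in place of $\mu$. With $F^l=(Y-x_l)D^l/h$, we claim that
$$\mathcal N(D^l)+\mathcal N(F^l)\le Ca\delta h^{1/2}.\tag{A.12}$$

Suppose that $dF=A\,dW+\delta^{-2}(B-F)\,dt$ and $F_0=0$. Itô's formula gives
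$$F_t^2+\delta^{-2}\int_0^tF^2\le\int_0^t(A^2+\delta^{-2}B^2)+2\int_0^tFA\,dW .$$
The supremum of the martingale has $L^2$ norm at most $C\|\sup F^2\|_2^{1/2}\mathcal N_0(A)$. Absorbing $\|\sup F^2\|_2$, we find $\mathcal N_0(F)\le C\{\delta\mathcal N_0(A)+\mathcal N_0(B)\}$. If also $\|A_t\|_4\le Ca$ and $\|B_t\|_4\le Ca\delta$, then $\|F_t-F_u\|_4\le Ca\delta^2$ for $|t-u|\le1/n$. In that case
$$\mathcal N(F)\le C\{\delta\mathcal N_0(A)+\mathcal N_0(B)+a\delta^2\}.$$

Now $\varphi_l(Y)\ne0$ implies $|X-x_l|\le2h$ or $|D|>h$. By (A.3) and (A.11), $\mathcal N_0(\varphi_l(Y))^2\le Ca^2(h+a^2)\le Ca^2h$. We apply the preceding bound first to $D^l$, for which $A=\varphi_l(Y)$ and $B=AD$. We then apply it to $F^l$, for which
$$A=\{(Y-x_l)\varphi_l(Y)+D^l\}/h,\qquad B=AD+\delta^2\varphi_l(Y)/h .$$
In both cases $\|A_t\|_8\le Ca$, $\mathcal N_0(A)\le Cah^{1/2}$ and $\mathcal N_0(AD)\le Ca^2\delta$. This proves (A.12).

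*Step 4: The posterior means of the signs.* Let $e^l$ be $e$ with the $l$th sign reversed, and let $\Xi=D(e)-D(e^l)$. By (A.11) and (A.12), $\mathcal N(\Xi)\le Ca\delta h^{1/2}$.

All drift functionals have continuous paths, also under Wiener measure. So the laws of $(Y,U')$ for different signs are equivalent (Liptser and Shiryaev [18], Chapter 7). The log-likelihood ratio of $e$ against $e^l$ is $\Lambda=M+V/2$, with
$$M=\delta^{-2}\int\Xi\,dW+\omega^{-2}\sum_i\Xi_{i/n}U_i,\qquad V=\delta^{-4}\int\Xi^2dt+\omega^{-2}\sum_i\Xi_{i/n}^2 .$$
Here $\|M\|_4^2\le C\|V\|_2\le Ca^2h/\delta^2$. Given $\mathcal O$ and the other signs, the mean of $e_l$ has modulus $|\tanh(\Lambda/2)|\le|M|+V^{1/2}$. Hence $\pi_l=E[e_l\mid\mathcal O]$ satisfies $\|\pi_l\|_4^2\le Ca^2h/\delta^2$.

By (A.11), $E[D_t\mid\mathcal O]$ is within $Ca^2\delta$ of $\sum_l\pi_lD_t^l$ in $L^2$. Since $\sum_l\{1+(Y-x_l)^2/h^2\}^{-1}\le C$,
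$$\Big(\sum_l\pi_lD^l\Big)^2\le C\sum_l\pi_l^2\{(D^l)^2+(F^l)^2\}.$$
Inserting this into (A.10) and using (A.12), we conclude that
$$\mathrm{KL}\le C\delta^{-4}\Big(\frac1h\cdot\frac{a^2h}{\delta^2}\cdot a^2\delta^2h+a^4\delta^2\Big)\le C\frac{a^4h}{\delta^4}=Cc_0^4.\qquad∎$$

### A.6. Proof of Theorem 4(a)

The notation introduced in this subsection is local to it. We reveal $X_0$ and subtract it from the data. The initial phase $kX_0+\vartheta$ is uniform modulo $2\pi$ and independent of $X_0$. At a cost of at most $a$ in total variation, we give it its stationary law.

Let $\delta_0=(\omega^2/n)^{1/4}$. We measure space in units of $\delta_0$ and time in units of $\delta_0^2$, and put
$$T=\delta_0^{-2},\qquad\Delta=T/n,\qquad\kappa=k\delta_0,\qquad\eta=a/\kappa .$$
The problem now has the following form. The process $X$ has generator $(2m)^{-1}\partial_x^2$, where $m=1+q$ and $q(x)=a\cos\kappa x$. It is stationary modulo $2\pi/\kappa$. The data are
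$$Z_i=X_{i\Delta}-X_0+U_i,\qquad U_i\sim N(0,1/\Delta),\qquad i=1,\dots,n .$$
Call this model $P$, and let $P_0$ be the Gaussian model with $a=0$. Note that $T\eta^4=\omega^{-3}n^{3/2}(a/k)^4$. We may assume $T\eta^4\le1$ and $a\le1/10$. By Pinsker's inequality it suffices to show that the laws of the data satisfy
$$\mathrm{KL}(P,P_0)\le C(T\eta^4+T^{-1/2}).\tag{A.13}$$

*Step 1: Reduction to windows of logarithmic length.* Let $S_i$ be $X_{i\Delta}-X_0$ minus its Kalman estimate from $Z_1,\dots,Z_i$, computed under $P_0$. Denote its $P_0$-variance by $\Pi_i$ and the variance of the $i$th innovation by $\varsigma_i^2$. Then $S_0=\Pi_0=0$ and
$$\Delta\varsigma_i^2=1+\Delta(\Pi_{i-1}+\Delta),\qquad\Pi_i=\frac{\Pi_{i-1}+\Delta}{\Delta\varsigma_i^2},\qquad S_i=\frac{S_{i-1}+X_{i\Delta}-X_{(i-1)\Delta}+U_i}{\Delta\varsigma_i^2}-U_i .$$
The last numerator is the innovation.

The sequence $\Pi_i$ increases to a limit $\Pi_\infty\le1$, with steps of at least $\Delta/2$ while it is below $1/2$. Thus $1\le\Delta\varsigma_i^2\le1+2\Delta$, and $\Delta\varsigma_i^2\ge e^{\Delta/3}$ once $i\Delta\ge2$. It follows that $\Pi_\infty-\Pi_i\le Ce^{-2i\Delta/3}$. It also follows that the coefficient $\lambda_\tau$ of $dX_{i\Delta-\tau}$ in the linear statistic $S_i$ satisfies
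$$0\le\lambda_\tau\le Ce^{-\tau/3}.$$
By Burkholder's inequality, $\|S_i\|_4\le C$ under $P$. The chain rule and Lemma 4 give
$$\mathrm{KL}(P,P_0)\le\Delta\sum_{i=1}^n\big\|E[S_i\mid Z_1,\dots,Z_i]\big\|_2^2 ,$$
where all expectations are taken under $P$.

Let $\ell=i_0\Delta$ be the smallest multiple of $\Delta$ above $12\log T$. For $i>i_0$, let $S_i'$ be the error of the Kalman filter restarted from the true state at time $i\Delta-\ell$. Then $E_0[(S_i-S_i')^2]=\Pi_i-\Pi_{i_0}\le CT^{-8}$. Under $P$ this second moment is at most doubled, since $X$ is a martingale with variance rate at most 2.

We may therefore replace $S_i$ by $S_i'$. By Jensen's inequality we may also condition on everything up to time $i\Delta-\ell$. By the Markov property and stationarity, (A.13) follows once we have shown, with $Z=(Z_1,\dots,Z_i)$, that
$$\begin{aligned}\|E[S_i\mid Z]\|_2^2&\le C(\eta^4+T^{-3/2})&&\text{for }i\le i_0,\\ \|E[S_i\mid X_0,Z]\|_2^2&\le C(\eta^4+T^{-3/2})&&\text{for }i=i_0.\end{aligned}\tag{A.14}$$

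Fix $i\le i_0$ and put $l=i\Delta$ and $S=S_i$. Let $r_x$ be the $P_0$-density of the law of $Z$ given $X_0=x$, and let $f_x=r_xE_x[S\mid Z]$. Write $\langle\cdot\rangle$ for the average over one period, and set $r=\langle mr_x\rangle$ and $f=\langle mf_x\rangle$. Splitting according to whether $r\ge1/2$, we obtain
$$\|E[S\mid Z]\|_2^2\le2E_0[f^2]+CP_0(r<1/2)^{1/2}.\tag{A.15}$$
The same bound holds for $E[S\mid X_0,Z]$, with $\langle mE_0[f_x^2]\rangle$ and $\langle mP_0(r_x<1/2)\rangle$ on the right.

*Step 2: The Bargmann transform.* Let $\Sigma$ be the covariance matrix of $Z$ under $P_0$. Let $\gamma$ be the probability measure on $\mathbb C^i$ with density proportional to $e^{-\xi^*\Sigma\xi}$. The map
$$\mathcal Bf(\xi)=E_0[f(Z)\exp(\xi^TZ-\xi^T\Sigma\xi/2)]$$
is an isometry from $L^2(P_0)$ onto the entire functions in $L^2(\gamma)$. It sends the $d$th Hermite chaos to the homogeneous polynomials of degree $d$ (Bargmann [2]). By uniqueness of Laplace transforms, a function with all exponential moments whose transform lies in $L^2(\gamma)$ belongs itself to $L^2(P_0)$.

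Put $\psi_\tau=\sum_{j\le i:\,j\Delta\ge l-\tau}\xi_j$ for $\tau\le l$. Then $\xi^*\Sigma\xi=\int_0^l|\psi|^2+|\xi|^2/\Delta$. Let $\gamma_0$ be the law under which the $\xi_j$ are independent complex Gaussians of variance $\Delta$, so that $\psi$ is a random walk. Since $\det(\Delta\Sigma)=\prod_j\Delta\varsigma_j^2$,
$$d\gamma/d\gamma_0\le\exp\Big(2\ell-\int_0^l|\psi|^2\Big).\tag{A.16}$$
The variable $\Psi=\sup_{0\le\tau\le l}e^{-\tau/20}(1+|\psi_\tau|)$ has bounded exponential moments under $\gamma_0$. It is convex in $\xi$, and $\gamma$ has a smaller covariance than $\gamma_0$. Hence $E_\gamma[\Psi^6]\le C$ as well.

In the transform of $r_x$ the noise cancels, and
$$\mathcal Br_x(\xi)=E_x\exp\Big(\int_0^l\psi_{l-t}\,dX_t-\frac12\int_0^l\psi^2\Big)=w_l(x).$$
By Itô's formula, $w$ is the periodic solution of
$$m\,\partial_\tau w=\tfrac12w''+\psi w'-\tfrac12q\psi^2w,\qquad w_0=1.\tag{A.17}$$
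The ratio $E_x[e^{\xi^TZ+zS}]/E_0[e^{\xi^TZ+zS}]$ is given by the same formula, with $\psi+z\lambda$ in place of $\psi$. Under $P_0$, the variable $S$ is centred and independent of $Z$. Differentiating the ratio at $z=0$ therefore gives
$$\mathcal Bf_x(\xi)=\dot w_l(x),$$
where the dot denotes the derivative with respect to $\psi$ in the direction $\lambda$.

We split according to the event $\mathcal S=\{\sup|\psi|\le A\}$, where $A=A_0\sqrt{\log T}$. The constant $A_0$ is fixed in Step 3. We then choose $C_1$ so large that $A/\kappa$ is below a sufficiently small absolute constant.

*Step 3: Large $\psi$.* The function $u=w\exp(\frac12\int_0^\tau\psi^2)$ solves $m\,\partial_\tau u=\frac12(\partial_x+\psi)^2u$. By Parseval's identity,
$$\partial_\tau\langle m|u|^2\rangle\le\{(\operatorname{Re}\psi)^2-\operatorname{dist}(\operatorname{Im}\psi,\kappa\mathbb Z)^2\}\langle|u|^2\rangle .$$
Let $\mathfrak d(\psi)^2=(\operatorname{Re}\psi)^2+\operatorname{dist}(\operatorname{Im}\psi,\kappa\mathbb Z)^2$. Since $0.9\le m\le1.1$, we obtain
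$$\langle m|w_l|^2\rangle\le\exp\int_0^l\{|\psi|^2-\tfrac12\mathfrak d(\psi)^2\}.$$
Apply this to $\psi+z\lambda$ with $|z|\le1$, and use Cauchy's formula for $\dot w$. With (A.16), this gives
$$E_\gamma\big[\{1+\langle m|w_l|^2\rangle+\langle m|\dot w_l|^2\rangle\}1_{\mathcal S^c}\big]\le Ce^{2\ell}E_{\gamma_0}\Big[\exp\Big(C\Psi-\frac14\int_0^l\mathfrak d(\psi)^2\Big)1_{\mathcal S^c}\Big].$$

On $\mathcal S^c$ there are two possibilities. Either $\psi$ moves by more than $A/4$ within some unit of time, which has $\gamma_0$-probability at most $C\ell e^{-cA^2}$. Or $A/2\le|\psi|\le A$ during the unit of time before $|\psi|$ first exceeds $A$, and then $\int\mathfrak d(\psi)^2\ge A^2/4$. By the Cauchy–Schwarz inequality, for large $A_0$,
$$E_\gamma\big[\{1+\langle m|w_l|^2\rangle+\langle m|\dot w_l|^2\rangle\}1_{\mathcal S^c}\big]\le C\ell e^{2\ell-cA^2}\le T^{-20}.\tag{A.18}$$

*Step 4: Small $\psi$.* Assume $\sup|\psi|\le16A$. For a periodic function $y$ put
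$$y^\circ=\langle my\rangle,\qquad|y|_1=\kappa^{-1}\langle|y'|^2\rangle^{1/2}.$$
Then $\sup|y-y^\circ|\le2\pi|y|_1$. Since $\langle q\rangle=0$, this implies $|\langle qy\rangle|\le Ca|y|_1$.

Suppose that $y$ satisfies the equation in (A.17) with an additional source term $F$. Averaging over the period gives
$$|\partial_\tau y^\circ|\le Ca|\psi|^2|y|_1+|\langle F\rangle|.\tag{A.19}$$
Multiplying the equation by $-\overline{y''}/m$ and averaging gives
$$\partial_\tau\langle|y'|^2\rangle\le-\tfrac34\langle|y''|^2\rangle+C\big\langle|\psi y'|^2+a^2|\psi|^4|y|^2+|F|^2\big\rangle .$$
We have $\langle|y''|^2\rangle\ge\kappa^2\langle|y'|^2\rangle$, and $|\psi|/\kappa$ is small. Hence
$$\partial_\tau|y|_1^2\le-\tfrac12\kappa^2|y|_1^2+C\kappa^{-2}\big\{a^2|\psi|^4|y^\circ|^2+\langle|F|^2\rangle\big\}.\tag{A.20}$$

First take $y=w$ and $F=0$, and let $\psi_\tau^*=\sup_{u\le\tau}|\psi_u|$. As long as $|w^\circ|\le2$, the inequalities (A.20) and (A.19) give
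$$|w_\tau|_1\le Ca\kappa^{-2}(\psi_\tau^*)^2,\qquad|\partial_\tau w^\circ|\le C\eta^2A^4 .$$
Since $\eta\le T^{-1/4}$, we have $\eta^2A^4\ell\to0$. So these bounds hold on all of $[0,l]$, and
$$\sup_{\tau,x}|w_\tau(x)-1|\le C(\eta^2A^4\ell+\eta A)\le T^{-1/5}.\tag{A.21}$$

Next take $y=\dot w$. It starts from zero and has the source $F=\lambda(w'-q\psi w)$. The bounds on $w$ imply
$$\langle|F|^2\rangle^{1/2}\le Ca\lambda\psi^*\le Ca\Psi e^{-\tau/4},\qquad|\langle F\rangle|=\lambda|\psi\langle qw\rangle|\le C\eta^2\Psi^3e^{-\tau/8}.$$
Let $B=\sup_{\tau\le l}|\dot w_\tau^\circ|$. From (A.20) and then (A.19),
$$|\dot w_\tau|_1\le Ca\kappa^{-2}(\Psi e^{-\tau/4}+A^2B),\qquad|\partial_\tau\dot w^\circ|\le C\eta^2(\Psi^3e^{-\tau/8}+A^4B).$$
Integrating and absorbing the last term yields $B\le C\eta^2\Psi^3$. If $l=\ell$, then $e^{-l/4}\le T^{-3}$, and so $\sup_x|\dot w_\ell(x)|\le C(\eta^2\Psi^3+T^{-3})$.

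Combining these bounds with (A.18) and the isometry, we obtain
$$E_0[f^2]=E_\gamma|\dot w_l^\circ|^2\le C(\eta^4+T^{-6}),\qquad\text{and}\quad\langle mE_0[f_x^2]\rangle\le C(\eta^4+T^{-6})\ \text{ if }l=\ell.\tag{A.22}$$

*Step 5: The likelihood ratio is rarely small.* Let $F=\mathcal B(r_x-1)=w_l(x)-1$ and $b^2=E_\gamma[|F|^21_{\mathcal S^c}]$. By (A.18), $b\le T^{-5}$ outside a set of $x$ of stationary probability at most $CT^{-10}$. Fix an $x$ outside this set.

Expand $F=\sum_dF_d$ into homogeneous polynomials. Both $\gamma$ and $\mathcal S$ are invariant under multiplication of $\xi$ by complex numbers of modulus one. Hence the numbers $b_d^2=E_\gamma[|F_d|^21_{\mathcal S^c}]$ sum to $b^2$. Since (A.21) holds on $16\mathcal S$, Cauchy's estimate gives $|F_d|\le16^{-d}T^{-1/5}$ on $\mathcal S$. Thus the $d$th chaos component of $r_x-1$ has $L^2(P_0)$ norm at most $16^{-d}T^{-1/5}+b_d$.

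By hypercontractivity (Janson [17], Chapter 5), the $L^{17}$ norm on the $d$th chaos is at most $4^d$ times the $L^2$ norm. Let $d_0$ be the smallest integer with $16^{d_0}\ge T^5$. The sum of the components with $d\le d_0$ has $L^{17}$ norm at most
$$\sum_{d\le d_0}4^d(16^{-d}T^{-1/5}+T^{-5})\le CT^{-1/5}.$$
The sum of the others has $L^2$ norm at most $CT^{-5}$. By Markov's inequality, $P_0(r_x<1/2)\le CT^{-3}$.

Consequently $\langle mP_0(r_x<1/2)\rangle\le CT^{-3}$. The same argument with $F=w_l^\circ-1$ gives $P_0(r<1/2)\le CT^{-3}$. Inserting these bounds and (A.22) into (A.15) proves (A.14), and with it (A.13). ∎
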